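# On the Complexity of Additive Approximation in the Discrete Witsenhausen Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete Witsenhausen problem, in which the distributions of an integer-valued initial state and noise are given as input. Olshevsky [1] showed that the optimal cost is NP-hard to approximate within a polynomial factor, using instances whose optimal cost is a vanishing fraction of the variance $V$ of the initial state. We ask how much of this hardness survives when an additive error $\epsilon V$ is allowed. We achieve this error in time $\exp(O(\epsilon^{-1/2}\log^2 N))$ times a polynomial in the input length, where $N$ is the total size of the two supports. Thus NP-hardness does not extend to fixed $\epsilon$ unless NP has quasi-polynomial algorithms. We then show that neither of the exponents $1/2$ and $2$ can be lowered, unless 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\gamma})}$ for some $\gamma>0$. This holds for every fixed weight on the terminal cost, with the initial state uniform over $n$ integers and a non-uniform noise on at most $n^2$ integers. Under the same assumption, quasi-polynomial time is needed even to tell whether signalling removes almost all of the cost or almost none of it.

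## I. Introduction

In Witsenhausen's counterexample [2], one controller moves a state, and a second controller, who sees only a noisy copy of the result, tries to cancel it. The first controller can therefore use the state to signal to the second, and the best way of doing so is difficult to find. One explanation of this difficulty comes from complexity theory. Papadimitriou and Tsitsiklis [4] proved that a discrete version of the problem, going back to Ho and Chang [3], is NP-complete. Olshevsky [1] showed that it is NP-hard even to come within a factor $n^{2-\gamma}$ of the optimum, for any $\gamma>0$, with $n$ initial states and at most $n^2$ noise values. He also gave an algorithm with a polynomial approximation ratio.

These results leave room for an optimistic reading. The natural unit of cost is the variance $V$ of the initial state, since the controllers pay a constant multiple of $V$ if they make no attempt to signal. In the hard instances of [1], the optimal cost is at most $n^{-3}V$, and a greedy coloring achieves this bound. A designer content with an error of one percent of $V$ would regard all of these instances as easy.

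The purpose of this paper is to determine how hard that designer's problem is. We show that it cannot be NP-hard, unless NP has quasi-polynomial algorithms: an error $\epsilon V$ can be achieved by a search over $O(\epsilon^{-1/2}\log^2N)$ bits, where $N$ is the total size of the two supports.

Our main result is that a search of this size is built into the problem. We encode a 3-SAT formula with $m$ clauses in an instance for which $\epsilon^{-1/2}\log^2N$ exceeds $m$ by at most a polylogarithmic factor. This works for every $\epsilon$ between $m^{-2}$ and a constant. The gap is also about as wide as it can be. Satisfiable formulas give a cost that is a polynomially small fraction of $V$. For unsatisfiable formulas, we can arrange that no strategy saves more than a prescribed fraction of the cost of not signalling. The weight on the terminal cost may be any fixed rational number, whereas it exceeds $n^5$ in [1].

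The reduction is unconditional. To turn it into a bound on running time, we assume that 3-SAT has no algorithm running in time $2^{O(m^{1-\gamma})}$ for any $\gamma>0$. We do not assume the Exponential Time Hypothesis, of which refutations have been announced [9], [10]; see [11] for weaker hypotheses of the kind we use. As separate evidence, we give a polynomial-time reduction from the planted clique problem.

Earlier approximation results concern other regimes. For Gaussian distributions, constant-factor guarantees are given in [5] and the asymptotic optimality of quantized strategies in [6]. Approximation by finitely many signalling levels is discussed in [7], [8]. Quasi-polynomial complexity is familiar from approximate Nash equilibria and free games [12]–[16], and both of our sources of hardness have been used there. In those problems the extra logarithm comes from sampling. Here it counts the scales over which the variance can be spread, and we show that it disappears when the kurtosis of the initial state is bounded.

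Section II defines the problem and states the results. Section III proves the lower bounds, and Section IV gives the algorithm.

## II. Background

The first controller observes $X_0$ and moves the state to $T(X_0)$, paying the square of the displacement. The second observes $T(X_0)+Z$ and applies a free control $\delta$, after which the squared state is charged with weight $K$.

**Definition 1.** An instance of the discrete Witsenhausen problem consists of a weight $K>0$ and independent integer-valued random variables $X_0,Z$ with finite supports $\mathcal X,\mathcal Z$. The supports are listed explicitly, and $K$ and all probabilities are rational. A strategy is a pair of maps $T,\delta:\mathbb Z\to\mathbb Z$, with cost

$$\Phi(T,\delta)=E\left[(T(X_0)-X_0)^2+K\big(T(X_0)+\delta(T(X_0)+Z)\big)^2\right].$$

We write $\Phi^*$ for the optimal cost, $V=\operatorname{Var}(X_0)$, and $N=|\mathcal X|+|\mathcal Z|$. An algorithm *achieves error* $\epsilon V$ if it returns a number between $\Phi^*$ and $\Phi^*+\epsilon V$.

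Running times are stated up to a polynomial factor in the input length, and logarithms are in base two.

Once $\delta$ is fixed, the second stage acts as a price on the position chosen by the first controller. With

$$\psi(t)=K\,E\left[(t+\delta(t+Z))^2\right],$$

the cost is $E[(T(X_0)-X_0)^2+\psi(T(X_0))]$. We will also use the identity

$$\min_{t\in\mathbb R}\left[(t-x)^2+K(t+d)^2\right]=\beta\,(x+d)^2,\qquad \beta:=\frac K{1+K}. \tag{1}$$

Take $\delta$ to be the constant integer nearest to $-E[X_0]$, and round the minimizer in (1). This strategy ignores the observation and costs at most $\beta V+(K+2)/4$. If $X_0$ is uniform over $n$ integers, then $V\ge(n^2-1)/12$, so $\Phi^*\le(\beta+o(1))V$ for fixed $K$. The constant $\beta$ in our main theorem therefore cannot be increased.

**Theorem 2.** *Fix a rational $K>0$ and a number $0<\epsilon_0<\beta$. There are constants $c,C>0$ with the following property. Given a 3-CNF formula with $m\ge2$ clauses and a rational $\epsilon\in(0,\epsilon_0]$, one can construct, in time polynomial in $n$, an instance with $X_0$ uniform over $n$ integers, $|\mathcal Z|\le n^2$, and*

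$$\log n\le C\left(\epsilon^{1/4}m^{1/2}\log^Cm+\log(m/\epsilon)\right). \tag{2}$$

*If the formula is satisfiable, then $\Phi^*\le n^{-c}V\le\epsilon V/2$. Otherwise $\Phi^*\ge\epsilon V$.*

For $m^{-2}\le\epsilon\le\epsilon_0$, the bound (2) gives $\epsilon^{-1/2}\log^2n=O(m\log^{O(1)}m)$. Unlike the noise in [1], our noise is not uniform, and we claim no lower bound for uniform noise.

Let (H) denote the hypothesis that there is no $\gamma>0$ for which 3-SAT with $m$ clauses can be solved in deterministic time $2^{O(m^{1-\gamma})}$.

**Corollary 3.** *Fix a rational $K>0$, and consider instances with $X_0$ uniform over $n$ integers and $|\mathcal Z|\le n^2$.*

*(a) Fix $0<\epsilon<\beta$. Under (H), there is $c>0$ such that the cases $\Phi^*\le n^{-c}V$ and $\Phi^*\ge\epsilon V$ cannot be distinguished in time $\exp(O(\log^{2-\gamma}n))$ for any $\gamma>0$.*

*(b) Under (H), no algorithm that takes $\epsilon$ as input achieves error $\epsilon V$ in time $\exp(O(\epsilon^{-1/2+\gamma}\log^an))$, for any $a,\gamma>0$.*

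*(c) For every $a>0$, achieving error $n^{-a}V$ is NP-hard.*

*(d) Fix $0<a<1/2$. The problem of distinguishing, with probability $1-o(1)$, the random graph $G(\nu,1/2)$ from the same graph with a clique planted on $\lceil\nu^a\rceil$ random vertices reduces in polynomial time to the problem in (a).*

Planted clique has been conjectured to require time $\nu^{\Omega(\log\nu)}$ [17]. If so, part (d) removes the loss of $\gamma$ in part (a). The next theorem shows that there is no room for substantially stronger lower bounds.

**Theorem 4.** *There is a deterministic algorithm which, given any instance and any $\epsilon\in(0,1]$, returns a strategy of cost at most $\Phi^*+\epsilon V$ in time*

$$\exp\left(O(\epsilon^{-1/2}\log^2N)\right).$$

*If $E[(X_0-E X_0)^4]\le\lambda V^2$, the same error can be achieved in time $N^{O(\sqrt{\lambda/\epsilon})}$. The implied constants are absolute.*

In particular, part (c) cannot be extended to any error $N^{-o(1)}V$ unless every problem in NP can be solved in time $2^{L^{o(1)}}$ on inputs of length $L$.

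## III. Proof of Theorem 2 and Corollary 3

We pass through an intermediate problem on graphs. Throughout this section, $K$ and an integer $q\ge5$ are fixed, and implied constants may depend on them.

**Definition 5.** A *$k$-part graph* is a graph without loops whose vertex set is divided into parts $\Sigma_1,\dots,\Sigma_k$, some of which may be empty. Adjacent vertices are said to *conflict*. The graph is *solvable* if one can choose a vertex from each part so that no two chosen vertices conflict. It is *blocked* if, whenever two vertex sets $A,A'$ each meet at least $k/q$ parts, some vertex of $A$ conflicts with some vertex of $A'$. The sets $A,A'$ need not be disjoint.

We use two published results.

- Dinur's PCP theorem with quasi-linear size [18] gives a constant $\rho>0$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $m'=O(m\log^{O(1)}m)$ clauses. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least $\rho m'$ clauses of the output.
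- For every $\zeta>0$ there is a $D$ such that, for every perfect square $k$, one can construct in polynomial time a $D$-regular multigraph on $k$ vertices in which any two sets $S,S'$ with no edge between them satisfy $|S||S'|\le\zeta k^2$. This follows from the expander mixing lemma applied to a fixed power of the Margulis–Gabber–Galil graph [19].

The following lemma is a standard use of these tools; compare the reductions to biclique problems in [20].

**Lemma 6.** *There is a constant $D$ such that, given a formula with $m$ clauses and a perfect square $k$, one can construct a $k$-part graph with at most $k\,2^{3D\lceil m'/k\rceil}$ vertices, in time polynomial in this bound and $m$. The graph is solvable if the formula is satisfiable, and blocked otherwise.*

*Proof.* Apply Dinur's map, and list the resulting clauses cyclically so as to fill $k$ blocks of $b=\lceil m'/k\rceil$ entries each. Every clause appears at least $\lfloor kb/m'\rfloor\ge kb/(2m')$ times. In the unsatisfiable case, every assignment therefore violates at least a fraction $\rho/2$ of the entries.

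Place the above multigraph, with $\zeta=\rho/(5q)$, on the set of blocks. Let $\Sigma_i$ consist of the assignments to the variables of the blocks adjacent to $i$ that satisfy all clauses of those blocks. There are at most $3Db$ such variables. Two vertices conflict if they give different values to some variable. A satisfying assignment makes this graph solvable.

Suppose the graph is not blocked, as witnessed by $A,A'$. Say that $A$ covers a block if the block is adjacent to some $i$ with $A\cap\Sigma_i\neq\emptyset$. By the choice of $\zeta$, each of $A,A'$ covers all but at most $\rho k/5$ blocks. If a variable is assigned by both a member of $A$ and a member of $A'$, then all members of $A\cup A'$ that assign it agree. Give each such variable this common value, and set the others arbitrarily. Every block covered by both sets is then satisfied. At most a fraction $2\rho/5<\rho/2$ of the entries is violated, so the formula is satisfiable. ∎

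We now build a control problem from a $k$-part graph. Almost all of the probability will lie near the origin. The rest lies in small clusters at geometrically increasing distances, each contributing the same amount to the variance. The noise has a main component and a faint tail. A likely state perturbed by the tail can outweigh an unlikely state perturbed by the main component, and in this way the likely state can hide the unlikely one from the second controller.

The cluster at the origin will hide all positions except a few designated sites, which represent vertices. A cluster placed at a site will in turn hide the more distant sites that conflict with it. As in [1], [4], a Sidon set prevents unintended coincidences.

**Definition 7.** Suppose we are given a $k$-part graph with $M$ vertices, a rational $h>0$ with $h^2\le\beta$, and an integer

$$\Lambda\ge\max\{\Lambda_0,\ qk,\ qM,\ h^{-2},\ (1-h)^{-k}\}, \tag{3}$$

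where $\Lambda_0$ is a sufficiently large constant depending only on $K$ and $q$. Put

$$\Gamma=\Lambda^{3q+2},\qquad n=\Gamma^9,\qquad W=\Gamma^{10}.$$

Let $\mathcal J=\{1,\dots,q\}\times\{1,\dots,k\}$ and $J=qk$. We say that the index $j=(g,i)$ lies in *copy* $g$.

- *Initial state.* For $j=(g,i)\in\mathcal J$, set
$$u_j=\left\lceil\Gamma^3\Lambda^{3g}(1-h)^{-i}\right\rceil,\qquad x_j=Wu_j,\qquad n_j=\lceil n/u_j^2\rceil.$$
Set $x_0=0$ and $n_0=n-\sum_{j\in\mathcal J}n_j$. Cluster $j$ is $\{x_j,\dots,x_j+n_j-1\}$, and $X_0$ is uniform over the union of the clusters. Write $p_j=n_j/n$.

- *Sites.* For each $j=(g,i)\in\mathcal J$ and $a\in\Sigma_i$, choose a multiple of five $s(g,a)\in[u_j,u_j+\Gamma]$, called a site of $j$. Choose the sites distinct and so that, together with $0$, they form a Sidon set: different ordered pairs of distinct elements have different differences.

- *Noise.* Let
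$$\mathcal C=\{s(g,a)-s(g',a')+e:\ g'<g,\ a\text{ conflicts with }a',\ e\in\{-2,\dots,2\}\}.$$
Let $Z_0$ take each value in $\mathcal C$ with probability $\Lambda^{-3}$. Let it take each other nonzero integer value in $[-3\Gamma^4,3\Gamma^4]$ that is not a site with probability $\Gamma^{-5}$. The remaining probability is placed at $0$. Finally, $Z=WZ_0+U$, where $U$ is independent of $Z_0$ and uniform over $\{0,\dots,W-1\}$.

Let $\bar X$ denote the left endpoint of the cluster containing $X_0$, so that $|X_0-\bar X|\le n=W/\Gamma$.

**Lemma 8.** *The instance is well defined and can be constructed in time polynomial in $n$. Moreover, for distinct $j,j'\in\mathcal J$:*

*(i) $\Gamma^3\le u_j\le\Gamma^4$ and $|u_j-u_{j'}|\ge hu_j-2$. If $j'$ lies in an earlier copy than $j$, then $x_{j'}\le2\Lambda^{-2}x_j$.*

*(ii) $W^2\le p_jx_j^2\le(1+1/\Gamma)W^2$, $\ p_j\le2\Gamma^{-6}$, $\ p_0\ge1-\Gamma^{-5}$, and $V=(1+O(1/\Gamma))JW^2$.*

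*(iii) $P(Z_0\ne0)\le6/\Lambda$, the variable $Z_0$ never equals a site, and $|\mathcal Z|\le n^2$.*

*Proof.* Before rounding, consecutive numbers $u_j$ have ratio at least $1/(1-h)$. Since $(1-h)^{-k}\le\Lambda$, numbers in different copies have ratio at least $\Lambda^2$, and all of them lie between $\Gamma^3$ and $\Gamma^3\Lambda^{3q+1}$. This gives (i). As $h\ge\Lambda^{-1/2}$, the $x_j$ are distinct multiples of $W>n$, so the clusters are disjoint.

The bounds on the $p_j$ follow from $n/u_j^2\ge\Gamma$ and $J\le\Lambda$. They give $E\bar X^2=(1+O(1/\Gamma))JW^2$. By Cauchy–Schwarz, $(E\bar X)^2\le\Gamma^{-5}E\bar X^2$. The standard deviations of $X_0$ and $\bar X$ differ by at most $W/\Gamma$, which completes (ii).

There are $qM\le\Lambda$ sites, and we choose them greedily. If $S$ is the current Sidon set, a new element $s$ is admissible unless $s\in S+S-S$ or $2s\in S+S$. This excludes at most $\Lambda^3+\Lambda^2$ values, fewer than the number of multiples of five in an interval of length $\Gamma$.

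The set $\mathcal C$ has at most $5\Lambda^2$ elements, lies in $[-3\Gamma^4,3\Gamma^4]$, and does not contain $0$. If a site $s$ belonged to $\mathcal C$, divisibility by five would force $e=0$. Then $s-0$ would be a difference of two sites, contrary to the Sidon property. Finally, $P(Z_0\ne0)\le5/\Lambda+6/\Gamma\le6/\Lambda$ and $|\mathcal Z|\le(6\Gamma^4+1)W\le n^2$. All of these steps take polynomial time. ∎

The next lemmas relate the optimal cost to the graph. We begin with the solvable case.

**Lemma 9.** *If the graph is solvable, then $\Phi^*\le V/\sqrt\Lambda$.*

*Proof.* Choose vertices $a_i\in\Sigma_i$ without conflicts, and set $s_j=s(g,a_i)$ for $j=(g,i)$. Let $T$ map cluster $0$ to $0$ and cluster $j$ to $Ws_j$. Put $\delta(y)=-Ws_j$ if $\lfloor y/W\rfloor=s_j$ for some $j\in\mathcal J$, and $\delta(y)=0$ otherwise.

Points of cluster $0$ move by at most $W/\Gamma$, and all other points by at most $2\Gamma W$. The first-stage cost is therefore at most $W^2/\Gamma^2+4W^2/\Gamma^3$.

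Cluster $0$ has no second-stage cost, because $Z_0$ is never a site. For cluster $j\in\mathcal J$, the observation $y$ satisfies $\lfloor y/W\rfloor=s_j+Z_0$. The final state is zero when $Z_0=0$, and two other cases remain.

If $s_j+Z_0$ is not a chosen site, the final state is $Ws_j\le2x_j$. This case contributes at most $Kp_j(6/\Lambda)4x_j^2=O(W^2/\Lambda)$.

Otherwise $Z_0=s_{j'}-s_j$ for some $j'\neq j$. This difference is not in $\mathcal C$, for divisibility by five and the Sidon property would then imply that two chosen vertices conflict. Each such value of $Z_0$ thus has probability at most $\Gamma^{-5}$, and leaves a final state of magnitude at most $2\Gamma^4W$. This case contributes at most

$$K\cdot2\Gamma^{-6}\cdot J\Gamma^{-5}\cdot4\Gamma^8W^2=O(W^2/\Lambda).$$

Summing over $j$ gives a total cost of $O(JW^2/\Lambda)=O(V/\Lambda)$, which is at most $V/\sqrt\Lambda$ when $\Lambda_0$ is large. ∎

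For the converse, fix a strategy $(T,\delta)$ of cost $\Phi\le V$, and let $\psi$ be its price function. For each $j\in\{0\}\cup\mathcal J$, let $t_j$ minimize $(t-x_j)^2+\psi(t)$ among the values $t$ that $T$ takes on cluster $j$. Call the minimum $c_j$. By the triangle inequality in $L^2$,

$$\sum_jp_jc_j\le E\left[(T(X_0)-\bar X)^2+\psi(T(X_0))\right]\le\left(\sqrt\Phi+W/\Gamma\right)^2. \tag{4}$$

The right side is at most $2JW^2$, and $p_0\ge1/2$. Hence

$$|t_0|\le2\sqrt\Lambda\,W,\qquad\psi(t_0)\le4\Lambda W^2. \tag{5}$$

Call $j\in\mathcal J$ *cheap* if $c_j<(1-1/q)h^2x_j^2$. A cheap index satisfies

$$0<t_j<2x_j,\qquad\psi(t_j)<x_j^2. \tag{6}$$

Let $I_j=\{t_j,\dots,t_j+W-1\}$. These are the observations that $t_j$ produces when $Z_0=0$. The next lemma makes precise the sense in which one position hides another.

**Lemma 10.** *Let $j\in\mathcal J$. Suppose that a position $t$ and a number $w>0$ satisfy*

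$$P\big(Z_0=\lfloor(y-t)/W\rfloor\big)\ge w\quad\text{for all }y\in I_j, \tag{7}$$

$$|t|+\sqrt{\psi(t)/(Kw)}\le\Lambda^{-1/4}x_j. \tag{8}$$

*Then $j$ is not cheap.*

*Proof.* Write $\|f\|^2=W^{-1}\sum_{y\in I_j}f(y)^2$. By (7), $P(t+Z=y)\ge w/W$ for $y\in I_j$, so $\psi(t)\ge Kw\|t+\delta\|^2$. The triangle inequality and (8) give $\|\delta\|\le\Lambda^{-1/4}x_j$.

On the other hand, the event $Z_0=0$ gives $\psi(t_j)\ge K(1-6/\Lambda)\|t_j+\delta\|^2$. Applying (1) separately for each $y\in I_j$, we obtain

$$c_j\ge(1-6/\Lambda)\,\beta\,\|x_j+\delta\|^2\ge(1-6/\Lambda)(1-\Lambda^{-1/4})^2\beta x_j^2.$$

Since $\beta\ge h^2$, this is at least $(1-1/q)h^2x_j^2$ when $\Lambda_0$ is large. ∎

**Lemma 11.** *For every cheap $j=(g,i)$ there is a vertex $a_j\in\Sigma_i$ with*

$$|t_j-t_0-Ws(g,a_j)|<W. \tag{9}$$

*If $j$ and $j'$ are cheap and lie in different copies, then $a_j$ and $a_{j'}$ do not conflict.*

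*Proof.* Take $t=t_0$ and $w=\Gamma^{-5}$ in Lemma 10. By (5), the left side of (8) is $O(\Lambda^{1/2}\Gamma^{5/2}W)$. The right side is at least $\Lambda^{-1/4}\Gamma^3W$, so (8) holds. Since $j$ is cheap, (7) must fail. Thus for some $y\in I_j$, the integer $z=\lfloor(y-t_0)/W\rfloor$ has $P(Z_0=z)<\Gamma^{-5}$.

By (5) and (6), $|z|\le3\Gamma^4$, so $z$ is a site. Both $y-t_j$ and $y-t_0-Wz$ lie in $[0,W)$, and therefore $|t_j-t_0-Wz|<W$.

Suppose that $z$ is a site of an index $j''\ne j$. Then $|t_j-x_{j''}|\le W+|t_0|+\Gamma W\le2\Gamma W$. Using Lemma 8(i) and $hx_j\ge\Lambda^{-1/2}\Gamma^3W$, we get

$$|t_j-x_j|\ge hx_j-3\Gamma W\ge\left(1-\frac1{2q}\right)hx_j.$$

This contradicts the cheapness of $j$. So $z$ is a site of $j$, which proves (9).

Now let $j=(g,i)$ and $j'=(g',i')$ be cheap with $g'<g$, and suppose that $a_j$ and $a_{j'}$ conflict. Put $\Delta=s(g,a_j)-s(g',a_{j'})$. Subtracting the two instances of (9) gives $|t_j-t_{j'}-W\Delta|<2W$. For every $y\in I_j$ it follows that

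$$\lfloor(y-t_{j'})/W\rfloor\in\{\Delta-2,\dots,\Delta+2\}\subseteq\mathcal C.$$

Hence (7) holds with $t=t_{j'}$ and $w=\Lambda^{-3}$. By (6) and Lemma 8(i), the left side of (8) is at most

$$\left(2+\Lambda^{3/2}K^{-1/2}\right)x_{j'}=O(\Lambda^{-1/2}x_j),$$

so (8) holds as well. Lemma 10 now says that $j$ is not cheap, a contradiction. ∎

**Lemma 12.** *If the graph is blocked, then $\Phi^*\ge(1-4/q)h^2V$.*

*Proof.* It suffices to consider a strategy of cost $\Phi\le V$. Suppose that two copies each contain at least $k/q$ cheap indices. By Lemma 11, their vertices $a_j$ form two sets, each meeting at least $k/q$ parts, with no conflict between them. This is impossible in a blocked graph.

Consequently, at least $(q-1)(1-1/q)k=(1-1/q)^2J$ indices are not cheap. Each of them has $p_jc_j\ge(1-1/q)h^2W^2$, so (4) gives

$$\sqrt\Phi\ge(1-1/q)^{3/2}\,h\sqrt J\,W-W/\Gamma.$$

Since $h\ge\Lambda^{-1/2}$ and $V=(1+O(1/\Gamma))JW^2$, we conclude that

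$$\Phi\ge\left(1-3/q-O(\sqrt\Lambda/\Gamma)\right)h^2V\ge(1-4/q)h^2V.\qquad∎$$

It remains to choose the parameters.

*Proof of Theorem 2.* Fix $q\ge5$ with $\epsilon_0<(1-4/q)\beta$, and a rational $h_0>0$ with $\epsilon_0/(1-4/q)\le h_0^2\le\beta$. Let $h$ be the smallest number of the form $2^{-l}h_0$, with $l\ge0$ an integer, that satisfies $(1-4/q)h^2\ge\epsilon$. Then $\sqrt\epsilon\le h\le5\sqrt\epsilon$.

Apply Lemma 6 with $k$ the least perfect square that is at least $\sqrt{m'/h}$. Both $m'/k$ and $kh$ are $O(\sqrt{m'h})$, and $(1-h)^{-k}\le\exp(kh/(1-h_0))$. We can therefore choose $\Lambda$ satisfying (3), and also at least as large as $m$, $4/\epsilon^2$ and the size bound in Lemma 6, with

$$\log\Lambda=O\left(\sqrt{m'h}+\log(m/\epsilon)\right).$$

Now apply Definition 7. Since $n=\Lambda^{27q+18}$, the bound (2) holds, and the whole construction takes time polynomial in $n$.

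If the formula is satisfiable, Lemma 9 gives $\Phi^*\le\Lambda^{-1/2}V\le\epsilon V/2$, and $\Lambda^{-1/2}=n^{-c}$ for $c=1/(54q+36)$. Otherwise Lemma 12 gives $\Phi^*\ge\epsilon V$. ∎

*Proof of Corollary 3.* (a) Apply Theorem 2 with a fixed rational number in $[\epsilon,\beta)$ as both $\epsilon_0$ and $\epsilon$. Then $\log n\le m^{1/2+o(1)}$. An algorithm as in (a), where we may assume $\gamma\le1$, would decide 3-SAT in time $\exp(m^{1-\gamma/2+o(1)})$.

(b) For large $m$, apply Theorem 2 with $\epsilon=m^{-2}$, so that $\log n=\log^{O(1)}m$. Achieving error $\epsilon V/4$ decides the formula. An algorithm as in (b), where we may assume $\gamma<1/2$, would do so in time $\exp(m^{1-2\gamma+o(1)})$.

(c) For large $m$, take $\epsilon=m^{-3}$, so that $n$ is polynomial in $m$. In the proof of Theorem 2, increase $\Lambda$ if necessary so that $\Lambda\ge(4/\epsilon)^{1/a}$. Then $n$ is still polynomial in $m$, and $n^{-a}\le\epsilon/4$. Achieving error $n^{-a}V$ therefore decides the formula.

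(d) Take the constants $q,h$ used for (a), and put $\ell=\lceil3\log\nu\rceil$ and $k=2q\ell$. Divide the vertices of the input graph into $k$ nearly equal parts. Let two distinct vertices conflict when they are *not* adjacent in the input. A planted clique meets every part with probability $1-o(1)$, and in that case the $k$-part graph is solvable.

If the $k$-part graph is not blocked, then the input contains two disjoint sets of $\ell$ vertices with all edges between them. In $G(\nu,1/2)$ this has probability at most $\nu^{2\ell}2^{-\ell^2}=o(1)$. Since $k=O(\log\nu)$, condition (3) can be met with $\Lambda=\nu^{O(1)}$. Lemmas 9 and 12 complete the reduction. ∎

**Remark 13.** The hardness does not come from the integrality of the controls. Let $U$ in Definition 7 be uniform over the real interval $[0,W)$, and allow all measurable real-valued strategies. The proofs of Lemmas 9–12 apply as written, with $I_j=[t_j,t_j+W)$ and the sum over $I_j$ replaced by an integral. The lower bounds thus also hold for real-valued controls, with a noise whose density is constant on each of at most $n$ intervals and zero elsewhere.

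## IV. Proof of Theorem 4

The algorithm rests on two observations. A state far from the mean can be moved out of the way of all other states, at a cost that is small compared with its contribution to the variance. The remaining states occupy only $O(\log N)$ scales, and $O(\epsilon^{-1/2})$ signalling levels per scale suffice for them.

We may assume $V>0$. Translating $X_0$ by an integer, and translating the strategies accordingly, changes neither $V$ nor the attainable costs. So assume that $0$ is an integer nearest to $\mu=E X_0$, and put $\sigma^2=EX_0^2$. Every $x\in\mathcal X$ then satisfies $|\mu|\le|x-\mu|$, whence

$$V\le\sigma^2\le2V,\qquad|x|\le2|x-\mu|,\qquad\Phi^*\le\sigma^2. \tag{10}$$

The last inequality comes from the strategy $T\equiv0$, $\delta\equiv0$.

Given $T$, an optimal $\delta(y)$ is an integer nearest to $-E[T(X_0)\mid T(X_0)+Z=y]$. This can be computed in polynomial time on the set of possible observations.

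Let $R=|\mathcal X||\mathcal Z|^2$. The first assertion of the next lemma is the counting argument of [1, Lemma 13].

**Lemma 14.** *For any integer $x$ and any set $A$ of fewer than $|\mathcal X|$ integers, one can find in polynomial time an integer $t$ with $|t-x|\le R$ such that $t+\mathcal Z$ and $A+\mathcal Z$ are disjoint. Consequently, there is an optimal strategy $(T^*,\delta^*)$ with $|T^*(x)-x|\le R$ for all $x\in\mathcal X$.*

*Proof.* We need only avoid $A+\mathcal Z-\mathcal Z$, which has fewer than $R$ elements.

If a strategy moves some $x$ by more than $R$, take $A=T(\mathcal X\setminus\{x\})$, move $x$ to the resulting $t$, and set $\delta=-t$ on $t+\mathcal Z$. The cost of $x$ falls to at most $R^2$, and no other state is affected. We may therefore restrict attention to the finitely many maps $T$ on $\mathcal X$ with the stated bound. ∎

Fix such an optimal strategy, let $\psi$ be the price function of $\delta^*$, and define

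$$F(x)=\min_{t\in\mathbb Z}\left[(t-x)^2+\psi(t)\right].$$

By optimality, $T^*(x)$ attains this minimum for every $x\in\mathcal X$, and $\Phi^*=E F(X_0)$.

The next lemma bounds the loss when one state uses the position chosen for another. Its monotonicity statement goes back to Witsenhausen [2]. Its quadratic error bound is the one familiar from the approximation of convex functions by tangents [21].

**Lemma 15.** *The function $v(x)=x+T^*(x)$ is strictly increasing on $\mathcal X$. For all $x,x'\in\mathcal X$,*

$$(T^*(x')-x)^2+\psi(T^*(x'))\le F(x)+\tfrac12\big(v(x)-v(x')\big)^2.$$

*Proof.* Write $t=T^*(x)$ and $t'=T^*(x')$. Optimality of $t'$ for $x'$ gives $\psi(t')-\psi(t)\le(t-x')^2-(t'-x')^2$. Therefore

$$0\le(t'-x)^2+\psi(t')-F(x)\le2(t'-t)(x'-x).$$

This shows that $T^*$ is nondecreasing. The stated bound follows from $2ab\le(a+b)^2/2$. ∎

The algorithm has two parameters: a set $\mathcal X'\subseteq\mathcal X$ and a number of levels $L$.

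> **Algorithm 1**
>
> 1. List all maps $T:\mathcal X'\to\mathcal X+\{-R,\dots,R\}$ that are constant on each interval of some partition of $\mathcal X'$ into at most $L$ intervals.
> 2. Extend each map to $\mathcal X$ one state at a time, applying Lemma 14 with $A$ the set of positions already used.
> 3. Compute the optimal $\delta$ for each extended map.
> 4. Return the cheapest strategy found.

A map in step 1 is described by at most $L$ pairs, each consisting of a left endpoint and a value. Since $R\le N^3$, the running time is $N^{O(L)}$.

*Proof of Theorem 4.* Take

$$r=\lceil4/\sqrt\epsilon\rceil,\qquad\mathcal X'=\{x\in\mathcal X:|x|\le rR\},\qquad L=4r\lceil\log(3R)\rceil.$$

This gives the first running time in the theorem. We show that one of the candidates is good enough.

On $\mathcal X'$ we have $|v(x)|\le3rR$. Divide the possible values of $v$ into cells. Each integer of magnitude less than $r$ is a cell by itself. The other cells are the intervals

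$$\left[r(1+1/r)^l,\ r(1+1/r)^{l+1}\right),\qquad l=0,1,\dots,$$

and their negatives. Because $(1+1/r)^r\ge2$, at most $2r-1+2(r\log(3R)+1)\le L$ cells are needed. If $v(x)$ and $v(x')$ share a cell, then $|v(x)-v(x')|\le|v(x)|/r$.

By Lemma 15, the cells partition $\mathcal X'$ into intervals. Choose a representative $x'$ in each interval, and map the whole interval to $T^*(x')$. This map appears in step 1.

After step 2, the possible observations of each state outside $\mathcal X'$ are disjoint from those of all other states. The second controller can therefore cancel these states exactly, while using $\delta^*$ on all other observations. Step 3 does at least as well as this choice.

With this choice, a state $x\in\mathcal X'$ costs at most $F(x)+v(x)^2/(2r^2)$, by Lemma 15. A state $x\notin\mathcal X'$ costs at most $R^2\le x^2/r^2$. Moreover, by (10),

$$\sqrt{E\,v(X_0)^2}\le2\sigma+\sqrt{E(T^*(X_0)-X_0)^2}\le3\sigma.$$

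The total cost is thus at most

$$\Phi^*+\frac{9\sigma^2}{2r^2}+\frac{\sigma^2}{r^2}\le\Phi^*+\frac{11V}{r^2}\le\Phi^*+\epsilon V.$$

For the second assertion, take $\mathcal X'=\mathcal X$, $r=\lceil103\sqrt{\lambda/\epsilon}\,\rceil$ and $L=2r+2$. The number $\sqrt{F(x)}$ is the distance in the plane from $(x,0)$ to the set $\{(t,\sqrt{\psi(t)}):t\in\mathbb Z\}$, so $\sqrt F$ is 1-Lipschitz. Taking $L^2$ norms in $\sqrt{F(0)}\le\sqrt{F(X_0)}+|X_0|$ gives $\sqrt{F(0)}\le2\sigma$. Hence

$$|T^*(x)-x|\le\sqrt{F(x)}\le2\sigma+|x|,\qquad\text{and so}\qquad\sigma+|v(x)|\le3(\sigma+|x|).$$

This time, form the cells according to whether $v\ge0$ and to the value of $\lfloor r\sigma/(\sigma+|v|)\rfloor$. There are at most $L$ cells, and each is an interval. In each cell, choose the representative $x'$ with the smallest $|v(x')|$. Every $x$ in that cell then satisfies

$$|v(x)-v(x')|\le\frac{(\sigma+|v(x)|)^2}{r\sigma}\le\frac{9(\sigma+|x|)^2}{r\sigma}.$$

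By (10), $E(\sigma+|X_0|)^4\le16\,EX_0^4\le256\lambda V^2$. Lemma 15 now bounds the excess cost of the corresponding candidate by

$$\frac{81}2\cdot\frac{256\,\lambda V^2}{r^2\sigma^2}\le\frac{103^2\lambda V}{r^2}\le\epsilon V.\qquad∎$$
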